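# A Short Proof of Bayesian Model Selection Consistency for Ultrahigh-dimensional Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Mukhopadhyay and Dutta (2016), after one necessary correction to its statement. The theorem concerns Gaussian regression with known variance and exponentially many regressors, and says that the posterior probability of the true model, among all $2^p$ models, tends to one. As printed, it places an eigenvalue condition on the full design matrix, and we show by an example that this version is false. Its original proof applies the lower eigenvalue bound to submodels. We assume that bound for submodels of bounded size, drop the upper bound, and leave every other assumption and constant unchanged. The proof uses a change of measure, a bound on a normal density and the parallelogram law. No chi-square tail bounds are needed.

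**Keywords:** Model selection consistency, Prior predictive distribution, Sparse eigenvalues.

## 1 Introduction

In genetic association studies, a response is often regressed on far more covariates than there are subjects, and only a few of these are expected to matter. A Bayesian analysis of such data puts a prior on all subsets of the covariates. It is called *model selection consistent* if the posterior probability of the true subset tends to one in probability.

Several results of this kind are available for $p$ regressors and $n\ll p$ observations. Narisetty and He (2014) treat shrinking and diffusing priors when $\log p=o(n)$. They divide the models into four classes and bound the sum of the posterior ratios in each. Li et al. (2020) follow this route for a spike at zero, again with $\log p=o(n)$. Rossell (2018) restricts the model size and integrates tail probabilities of pairwise Bayes factors. Jiang and Sun (2019) use tests to exclude models that miss an active covariate, and a chi-square union bound to exclude supermodels of the true model. Mukhopadhyay and Dutta (2016), henceforth MD, allow $\log p$ to be of order $n$. The proof of their main result (Theorem 3.1 there) compares determinants and residual sums of squares with those of the true model, using six auxiliary lemmas.

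This paper has two objectives. The first is to correct the statement of that theorem, which is false as printed. The second is to prove the corrected statement, with the original constants, without comparing residual sums of squares. We construct one set that contains the data with high probability and is unlikely under the prior predictive distribution of each wrong model. For supermodels and models of large rank, a ball of radius $n$ already has this property, so each of these classes takes one line. Small models that miss an active covariate require one further linear statistic.

The change of measure is the classical device of Schwartz (1965) and Barron (1988); see Kleijn (2016) for a general account. That a diffuse model spreads its predictions too thinly is the familiar explanation of the Bayesian Occam's razor (Bartlett (1957), MacKay (1992)). Roy et al. (2023) show that best subset selection benefits when the residuals of the true mean point in similar directions. We use a related idea, and derive the required alignment from the identifiability assumption itself. Our contribution is the combination of these ideas, and no result from the cited papers is used in the proofs.

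Section 2 fixes the model and the priors. Section 3 presents the assumptions, the correction and the theorem. All proofs are in Section 4.

## 2 The Model and the Prior

### 2.1 Setup

Let $X$ be a non-random $n\times p$ matrix with columns $x_1,\dots,x_p$, where $p=p_n$. Each $\alpha\subseteq\{1,\dots,p\}$ defines a model $M_\alpha$, whose design $X_\alpha$ consists of the columns indexed by $\alpha$. We write $r_\alpha$ for the rank of $X_\alpha$ and $P_\alpha$ for the orthogonal projection onto its column space. The data are generated as

$$y=\mu+e,\qquad \mu=X_{\alpha_c}\beta_{\alpha_c},\qquad e\sim N(0,\sigma^2I_n),\tag{2.1}$$

with $\sigma^2$ known. The size $k=|\alpha_c|$ of the true model does not depend on $n$. The vector $\beta_{\alpha_c}$ is bounded, as it is in MD, whose Lemma 6.6 takes $\mu'\mu=O(n)$. The symbols $\Pr$ and $E$ refer to (2.1). For symmetric matrices, $\le$ denotes the positive semidefinite order.

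### 2.2 Prior Specification

The priors are those of MD. Regressors are included independently with probability $1/p$, so that $M_\alpha$ has prior probability

$$\pi_\alpha=p^{-|\alpha|}(1-1/p)^{p-|\alpha|}.$$

Under $M_\alpha$, the coefficients have the prior $N(0,g\sigma^2I)$, where $g=g_n$. The prior predictive distribution of $y$ under $M_\alpha$ is therefore

$$Q_\alpha=N\big(0,\ \sigma^2(I_n+gX_\alpha X_\alpha')\big).$$

If $m_\alpha$ denotes its density, then $P(M_\alpha|y)=\pi_\alpha m_\alpha(y)/\sum_\gamma\pi_\gamma m_\gamma(y)$, where the sum runs over all $2^p$ models.

## 3 Consistency of the Prior

### 3.1 Assumptions

In our notation, MD assume the following.

- **(A1)** $p=\exp\{b_0n^{1-r}\}$, up to rounding, for constants $b_0>0$ and $0\le r<1$.
- **(A2)** The true model is unique, and $n\tau^*_{\min}I\le X_{\alpha_c}'X_{\alpha_c}\le n\tau^*_{\max}I$ for positive constants $\tau^*_{\min}$ and $\tau^*_{\max}$.
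- **(A3)** The non-zero eigenvalues of $X'X/n$ lie between $p^{-|w_n|}$ and $p^{|z_n|}$, where $w_n\to0$ and $z_n\to0$.
- **(A4)** For constants $K_0>6$, $\delta>0$ and $0<s\le 1/2$, every $\alpha\not\supseteq\alpha_c$ with $r_\alpha\le K_0k$ satisfies
$$\|(I-P_\alpha)\mu\|^2>\max\{\delta n^{1-s},\ 6\sigma^2k\log p\}.$$
- **(A5)** $ng=p^{2+\delta_1}$ for a constant $\delta_1$ with $5/(K_0-1)\le\delta_1\le1$.

We use uniqueness in (A2) as MD do in Case I of their proof: every proper supermodel of the true model has rank at least $k+1$.

Assumption (A3) is the one that needs correction. In their Lemmas 6.1(b) and 6.3, MD bound the determinants of submodels as if the smallest non-zero eigenvalue could not decrease when columns are deleted. This holds for matrices of full column rank, but it can fail when $p>n$. We therefore state the lower bound for submodels, as Narisetty and He (2014) do. It is needed only for submodels of bounded size.

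- **(A3′)** For every $\alpha$ with $|\alpha|\le2k+1$, the non-zero eigenvalues of $X_\alpha'X_\alpha/n$ are at least $p^{-|w_n|}$, where $w_n\to0$.

**Proposition 3.1.**

*(a) There are designs satisfying (A1)–(A5) for which $\sup_yP(M_{\alpha_c}|y)\le2-\sqrt2+o(1)$. Hence Theorem 3.1 of MD is false as printed.*

*(b) Under (A1), (A2) and (A3′), the largest eigenvalue of $X'X/n$ is at least $p^{1-o(1)}$.*

By part (b), merely adding (A3′) to the list would make the theorem vacuous. The upper bound in (A3) has to be dropped as well.

**Remark 3.1.** Under (A1), assumption (A3′) holds for every design with bounded integer entries, such as genotypes coded $0,1,2$. Indeed, for $|\alpha|\le 2k+1$, the non-zero eigenvalues of $X_\alpha'X_\alpha$ are $O(n)$. Their product is at least one, since up to sign it is a coefficient of the characteristic polynomial. Each is therefore at least a constant times $n^{-2k}=p^{-o(1)}$.

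For an example with $\log p=b_0n$ that also satisfies (A2) and (A4), take $\alpha_c=\{1\}$, $x_1=(1,\dots,1)'$ and $\beta_1^2>6\sigma^2b_0$. The other columns may be any non-zero vectors in $\{-1,0,1\}^n$ with sum zero.

### 3.2 Model Selection Consistency

**Theorem 3.1.** *Suppose that the data follow (2.1), and that (A1), (A2), (A3′), (A4) and (A5) hold. Then $E\{1-P(M_{\alpha_c}|y)\}\to0$. In particular, $P(M_{\alpha_c}|y)\to1$ in probability.*

**Remark 3.2.** The proof uses less than is assumed. In place of (A1), it needs only $\log n=o(\log p)$. In (A4), one may take $K_0=4$ and omit the term $\delta n^{1-s}$. In (A5), any $\delta_1\in[0,1]$ will do. This includes the choice $g=p^2/n$, which MD use in the screening step of their simulations.

**Remark 3.3.** For small non-supermodels, MD use the inequality $\mu'(I-P_\alpha)e\ge-2|\mu'e|$. It fails with positive probability unless $(I-P_\alpha)\mu$ is a multiple of $\mu$. We control this cross term by a union bound, sharpened by Lemma 4.3 below. That lemma serves only to retain the constant $6$ in (A4). With $9$ in place of $6$, it can be skipped by taking $v_{j\alpha}=\nu_\alpha$ in the proof.

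## 4 Appendix

Dividing $y$ and the coefficients by $\sigma$, we may take $\sigma=1$. Put

$$a=1+\delta_1/2\in[1,3/2],\qquad \Delta=6k\log p .$$

Then $ng=p^{2a}$ by (A5), and $n=p^{o(1)}$ by (A1). Throughout, $n$ is large, and all $o(1)$ terms are non-random and uniform over models. For $Z\sim N(0,1)$ and $t\ge0$, we use the bound $P(Z\ge t)\le\exp(-t^2/2)$.

### 4.1 Auxiliary Results

**Lemma 4.1.** *There is a constant $C$ such that, for every Borel set $G\subseteq\mathbb R^n$,*

$$E\{1-P(M_{\alpha_c}|y)\}\le\Pr(y\notin G)+Cp^{(1+a)k}\sum_{\alpha\ne\alpha_c}\pi_\alpha Q_\alpha(G).$$

*Proof.* Let $f$ be the $N(\mu,I)$ density, and let $\Sigma=I+gX_{\alpha_c}X_{\alpha_c}'$. By (A2), $\det\Sigma\le(1+ng\tau^*_{\max})^k=O(p^{2ak})$. The ridge regression identity gives

$$y'\Sigma^{-1}y=\min_b\big\{\|y-X_{\alpha_c}b\|^2+\|b\|^2/g\big\}\le\|y-\mu\|^2+\|\beta_{\alpha_c}\|^2/g,$$

and the last term is bounded. Also, $\pi_{\alpha_c}\ge p^{-k}/4$. Hence $f\le Cp^{(1+a)k}\pi_{\alpha_c}m_{\alpha_c}$ everywhere, and so

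$$P(M_\alpha|y)f(y)\le\frac{\pi_\alpha m_\alpha(y)}{\pi_{\alpha_c}m_{\alpha_c}(y)}f(y)\le Cp^{(1+a)k}\pi_\alpha m_\alpha(y).$$

Integrate over $G$ and sum over $\alpha\ne\alpha_c$. Outside $G$, bound $1-P(M_{\alpha_c}|y)$ by one. ∎

**Lemma 4.2.** *Let $B_\alpha=\{y:\|P_\alpha(y-\mu)\|\le n\}$ and $\ell=\min\{r_\alpha,2k+1\}$. Then $Q_\alpha(B_\alpha)\le p^{-a\ell+o(1)}$.*

*Proof.* We may assume $\ell\ge1$. Let $X_\gamma$ consist of $\ell$ linearly independent columns of $X_\alpha$, and let the columns of $U$ be an orthonormal basis of their span. Under $Q_\alpha$, the vector $U'y$ is normal with covariance at least $I+gU'X_\gamma X_\gamma'U$. By (A3′), this matrix has determinant

$$\det(I+gX_\gamma'X_\gamma)\ge(ng\,p^{-|w_n|})^\ell.\tag{4.1}$$

The density of $U'y$ is therefore at most $p^{-a\ell+o(1)}$. On $B_\alpha$, the vector $U'y$ lies in a cube with centre $U'\mu$ and volume $(2n)^\ell=p^{o(1)}$. ∎

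Inequality (4.1) is the only use of (A3′) in the proof of Theorem 3.1. It is the determinant bound that MD use for submodels of all sizes.

For $j\in\alpha_c$, let $\mathcal S_j=\{\alpha:j\notin\alpha,\ r_\alpha\le2k\}$. Write $\nu_\alpha=(I-P_\alpha)\mu$, let $\nu_j^*$ be a shortest vector in $\{\nu_\alpha:\alpha\in\mathcal S_j\}$, and put

$$v_{j\alpha}=\nu_\alpha-\tfrac12\nu_j^*.$$

**Lemma 4.3.** *If $\alpha\in\mathcal S_j$, then $\|v_{j\alpha}\|^2+2\Delta\le\frac94\|\nu_\alpha\|^2$.*

*Proof.* Let $\nu_j^*=\nu_\gamma$ with $\gamma\in\mathcal S_j$. The midpoint $z=(\nu_\alpha+\nu_\gamma)/2$ differs from $\mu$ by a vector in the column space of $X_{\alpha\cup\gamma}$. The model $\alpha\cup\gamma$ omits $j$ and has rank at most $4k$, so $\|z\|^2\ge\Delta$ by (A4). Expanding the squares gives

$$\|v_{j\alpha}\|^2+2\|z\|^2=\tfrac32\|\nu_\alpha\|^2+\tfrac34\|\nu_\gamma\|^2\le\tfrac94\|\nu_\alpha\|^2.\qquad∎$$

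### 4.2 Main Results

**Proof of Theorem 3.1.** Put $h=(\log p)^{1/4}$ and $\rho_\alpha=\sqrt{2r_\alpha\log p}$. Let $G$ be the set of $y$ for which $e=y-\mu$ satisfies

$$\|e\|\le n,\qquad e'\nu_j^*\ge-h\|\nu_j^*\|,\qquad e'v_{j\alpha}\ge-(\rho_\alpha+h)\|v_{j\alpha}\|$$

for all $j\in\alpha_c$ and $\alpha\in\mathcal S_j$. The vector $v_{j\alpha}$ depends on $\alpha$ only through its column space, and there are at most $p^i$ column spaces of dimension $i$. By Markov's inequality and the normal tail bound,

$$\Pr(y\notin G)\le\frac1n+k\exp(-h^2/2)\Big(1+\sum_{i=0}^{2k}p^i\,p^{-i}\Big)\to0.$$

By Lemma 4.1, it remains to show that

$$\sum_\alpha\pi_\alpha Q_\alpha(G)=o\big(p^{-(1+a)k}\big)\tag{4.2}$$

when the sum runs over each of the following three classes. Note that $G\subseteq B_\alpha$ for every $\alpha$.

**Case I: Proper supermodels.** These have total prior probability at most $p^{-k}$, and each has rank at least $k+1$. By Lemma 4.2, the sum is at most $p^{-k-a(k+1)+o(1)}$, which gives (4.2).

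**Case II: Non-supermodels of rank above $2k$.** By Lemma 4.2, the sum is at most $p^{-a(2k+1)+o(1)}$. This gives (4.2), because $2a\ge1+a$.

**Case III: Non-supermodels of rank at most $2k$.** Here $k\ge1$, and $\alpha\in\mathcal S_j$ for some $j\in\alpha_c$. Write $\rho=\rho_\alpha$, $d=\|\nu_\alpha\|$ and $\lambda=\|v_{j\alpha}\|/d$. By (A4), $d^2\ge\Delta$, so $h=o(d)$. By Lemma 4.3, $\lambda\le3/2$. Since $\nu_\alpha'\mu=d^2$, every $y\in G$ satisfies

$$\frac{\nu_\alpha'y}{d}=d+\frac{e'v_{j\alpha}+e'\nu_j^*/2}{d}\ge d-\lambda\rho-2h.$$

Let $t$ be the positive part of the right-hand side. As $\nu_\alpha$ is orthogonal to the columns of $X_\alpha$, the statistic $\nu_\alpha'y/d$ is standard normal and independent of $P_\alpha y$ under $Q_\alpha$. Lemma 4.2 then gives

$$Q_\alpha(G)\le Q_\alpha(B_\alpha)\exp(-t^2/2)\le p^{o(1)}\exp\{-(a\rho^2+t^2)/2\}.\tag{4.3}$$

By the Cauchy–Schwarz inequality,

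$$(d-2h)^2\le(\lambda\rho+t)^2\le(a\rho^2+t^2)\,\frac{a+\lambda^2}{a}.$$

By Lemma 4.3, the positive numbers $a+\lambda^2$ and $2\Delta/d^2$ have sum at most $a+9/4$, so their product is at most $(a+9/4)^2/4$. Therefore

$$\frac{a\rho^2+t^2}{2}\ge(1-o(1))\frac{a\,d^2}{2(a+\lambda^2)}\ge(1-o(1))\,\kappa\,k\log p,\qquad\text{where }\ \kappa=\frac{24a}{(a+9/4)^2}.$$

By (4.3) and $\sum_\alpha\pi_\alpha\le1$, the sum in (4.2) is at most $p^{-\kappa k+o(1)}$. Finally, $\kappa>1+a$ on $[1,3/2]$, because $(1+a)(a+9/4)^2-24a$ is convex there and takes the values $-23/8$ and $-27/32$ at the endpoints. This proves (4.2), and the theorem follows. ∎

**Proof of Proposition 3.1.** (a) Take $\alpha_c=\{1\}$, $\beta_1=\sigma=1$, $p=\lfloor\exp\sqrt n\rfloor$, $K_0=7$, $s=1/2$ and $\delta=\delta_1=1$, so that $g=p^3/n$. Then (A1) and (A5) hold.

Let $u_1,\dots,u_n$ be the standard basis of $\mathbb R^n$, and put $x_j=\sqrt n\,u_j$ for $j\le n$. For $j>n$, let $x_j$ be any vector orthogonal to $u_1$ with $\|x_j\|^2=1/g$. A generic choice makes every $n-1$ columns linearly independent, so the example does not rely on repeated columns.

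All inactive columns are non-zero and orthogonal to $x_1$, which gives (A2). We have $I\le XX'/n\le(1+p^{-2})I$, which gives (A3). Every model omitting $x_1$ has $\|(I-P_\alpha)\mu\|^2=n$, which gives (A4) for $n>36$.

For $j>n$, adding $x_j$ to the true model changes the prior predictive variance from $1$ to $2$ in the direction of $x_j$, and changes nothing else. Thus, for every $y$,

$$\frac{m_{\{1,j\}}(y)}{m_{\{1\}}(y)}=\frac1{\sqrt2}\exp\Big\{\frac{g(x_j'y)^2}{4}\Big\}\ge\frac1{\sqrt2}.$$

The corresponding prior ratio is $1/(p-1)$. Summing over $j>n$, we obtain

$$P(M_{\alpha_c}|y)\le\Big\{1+\frac{p-n}{\sqrt2\,(p-1)}\Big\}^{-1}\to2-\sqrt2.$$

(b) By (A2), no column is zero, so (A3′) gives $\|x_j\|^2/n\ge p^{-|w_n|}$ for all $j$. Hence $X'X/n$ has trace at least $p^{1-|w_n|}$ and rank at most $n$. Its largest eigenvalue is at least $p^{1-|w_n|}/n=p^{1-o(1)}$. ∎
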